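# Recovering Well-Separated Triangle-Rich Sets, up to the Ruzsa–Szemerédi Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A family of dense clusters is most informative when each dense set of the input shows up inside one cluster. Basu, Paul-Pena, Qian, Seshadhri, Huang, and Subbian (2024) give such a guarantee for sets that are $\alpha$-regularly triangle-rich (RTR) and $\beta$-well separated, provided that $\beta$ is sufficiently small compared to $\alpha$. We determine how far this hypothesis can be weakened.

Let $\tau(\beta)$ be the largest asymptotic triangle density of an $s$-vertex graph in which every edge lies in at most $\beta s$ triangles. For constants $\alpha>\tau(\beta)$, we give an algorithm that outputs disjoint RTR sets and places a constant fraction of every such set in a single output. It runs in triangle listing time. For $\alpha\le\tau(\beta)-4\tau(\beta)^2$, we construct graphs on which no such family exists. As $\beta\to0$, the threshold is within a constant factor of the normalized Ruzsa–Szemerédi function, so it is $o(\beta)$ but at least $\beta^{1+o(1)}$.

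For small $\alpha$ and $\beta\le\alpha$, we also show that the best recoverable fraction is $\Theta(\sqrt\alpha)$. We attain this order in polynomial time when $\beta\le\alpha/1000$.

## 1 Introduction

Large networks contain many small dense regions, and a common goal in graph mining is to report them as a family of disjoint clusters. The regions may overlap while the clusters may not. So a region can be entirely covered and still be invisible in the output, because each of its vertices went to a different cluster.

Basu et al. [1] study this problem through *regularly triangle-rich* sets. A set $S$ is $\alpha$-RTR if its triangle density is at least $\alpha$ and its degrees are within a factor $1/\alpha$ of $|S|$. Their algorithm, RTRExtractor, covers a constant fraction of every such set. To place a constant fraction in *one* cluster, they assume that $S$ is $\beta$-*well separated*: each edge touching $S$ has at most $\beta|S|$ triangles whose third vertex is outside $S$. Their proof takes $\beta$ polynomially smaller than $\alpha$, and it recovers a $\mathrm{poly}(\alpha)$ fraction.

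This leaves two questions. *How much separation is needed before one disjoint family can recover every triangle-rich set? And how much of each set can it then recover?*

### 1.1 Our Contributions

**An algorithm for every density above $\tau(\beta)$.** Our algorithm BookSweep recovers a $\mathrm{poly}(\varepsilon)$ fraction of every $\beta$-well separated $\alpha$-RTR set, whenever $\alpha\ge\tau(\beta)+\varepsilon$. Its outputs are disjoint and $\mathrm{poly}(\varepsilon)$-RTR. This covers all $\beta\le\alpha<1$, so the smallness assumption of [1] can be removed. For any constant $K$, it also covers $\beta=K\alpha$ once $\alpha$ is small enough.

**A matching lower bound.** If $\alpha\le\tau(\beta)-4\tau(\beta)^2$, there are graphs on which every disjoint RTR family splits some large well separated set into single vertices. The bound holds regardless of running time. Allowing each vertex in $k$ clusters only changes the $4$ to $4k$.

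**The threshold is a Ruzsa–Szemerédi function.** As $\beta\to0$, the two bounds agree up to a factor $1-o(1)$. Finding their order of magnitude is equivalent to the Ruzsa–Szemerédi problem.

**A new algorithm is needed.** No setting of the parameters of RTRExtractor recovers all the sets when $\beta=\alpha^{5/2-o(1)}$.

**The optimal fraction.** For small $\alpha$ and all $\beta\le\alpha$, the best fraction is $\Theta(\sqrt\alpha)$. It is $(1+o(1))\sqrt\alpha$ when $\alpha\to0$ and $\beta=o(\alpha)$. These are existence statements. For $\beta\le\alpha/1000$, a polynomial time algorithm recovers a $\sqrt\alpha/32$ fraction.

All our results are theoretical, and we have not optimized the exponents in the $\mathrm{poly}(\cdot)$ terms.

## 2 Related Work

Triangles are widely used to guide clustering, for instance in truss decompositions [4] and motif cuts [5]. Gupta, Roughgarden, and Seshadhri [2] showed that graphs of high transitivity have disjoint dense clusters holding a constant fraction of their triangles. We use their square-root counting argument, which also appears in [1], in Lemma 5.1.

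A set of triangles on a common edge is called a *book*. Tradeoffs between book size and the numbers of edges and triangles are studied in [6, 7]. Graphs in which each edge lies in at most one triangle are the subject of the theorem of Ruzsa and Szemerédi [8], whose construction uses Behrend's progression-free sets [9]. Alon and Shikhelman [10] treat books of any fixed size. We prove no new bound for these extremal problems. Our contribution is that one of them governs recovery.

Closest to our work is Theorem 3.5 of [1], described above. That paper also gives an example where one reasonable family splits an RTR set, but the example does not rule out other families. Basu and Seshadhri [3] recently showed how to recover almost all of each identifiable *triadic cohort*. They assume diameter two, expansion, and many triangles on every edge, and their outputs may overlap. Their algorithm takes cores of edges that lie in many triangles, as ours does. We know of no earlier lower bound on the separation parameter.

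## 3 The main problem

Let $G=(V,E)$ be a simple graph with $n$ vertices and $m$ edges. We write $d_v$ for the degree of $v$ in $G$, and $t(\cdot)$ for the number of triangles in a set or graph. The first definition is from [1].

**Definition 3.1.** Let $0<\alpha\le1$ and $\beta\ge0$. A set $S$ of $s\ge3$ vertices is *$\alpha$-RTR* if $t(S)\ge\alpha\binom s3$ and $d_v\in[\alpha s,s/\alpha]$ for all $v\in S$. It is *$\beta$-well separated* if, for each edge $uv$ with $u\in S$, at most $\beta s$ common neighbors of $u$ and $v$ lie outside $S$. A set with both properties is an *$(\alpha,\beta)$-set*.

The definition in [1] also stipulates $\beta<\alpha$. We drop this, because the threshold lies beyond that range.

A family *$\gamma$-recovers* $S$ if one of its members contains at least $\gamma|S|$ vertices of $S$. It *shatters* $S$ if no member contains two vertices of $S$. The pair $(\alpha,\beta)$ is *recoverable* if there are $\rho,\gamma>0$ such that every graph has a disjoint family of $\rho$-RTR sets that $\gamma$-recovers all its $(\alpha,\beta)$-sets. Raising $\alpha$ preserves recoverability. Let $\alpha^*(\beta)$ be the infimum of the $\alpha$ for which $(\alpha,\beta)$ is recoverable.

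**Definition 3.2.** The *book number* $\mathrm{bk}(F)$ of a graph $F$ is the largest number of triangles on one edge. Writing $|F|$ for the number of vertices, put
$$\tau(\beta)=\sup\left\{\frac{6\,t(F)}{|F|^3}\ :\ \mathrm{bk}(F)\le\beta|F|\right\}.$$

Replacing each vertex by $j$ nonadjacent copies preserves $t(F)/|F|^3$ and $\mathrm{bk}(F)/|F|$. So the supremum is approached by arbitrarily large graphs.

These are our two main theorems.

**Theorem 3.3.** *For $0<\varepsilon\le1$, the deterministic algorithm BookSweep$(G,\varepsilon)$ outputs a disjoint family of $(\varepsilon/20)^{71}$-RTR sets. For all $\alpha,\beta$ with $\alpha\ge\tau(\beta)+\varepsilon$, this family $(\varepsilon/20)^{49}$-recovers every $(\alpha,\beta)$-set. The running time is $O(R+(m+n)\,\mathrm{poly}(1/\varepsilon))$, where $R$ is the time to list the triangles of $G$.*

**Theorem 3.4.** *Let $k\ge1$ be an integer and $0<\alpha\le\tau(\beta)-4k\,\tau(\beta)^2$. There are arbitrarily large $s$ such that, for every $M$, some graph of maximum degree at most $s/\alpha$ has the following property. Every family of sets of size at most $M$, with each vertex in at most $k$ sets, shatters an $(\alpha,\beta)$-set of size $s$.*

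In such a graph a $\rho$-RTR set has at most $s/(\alpha\rho)$ vertices. So Theorem 3.4 excludes every choice of $\rho,\gamma>0$.

Let $\mathrm{rs}(N)$ be the largest number of triangles in an $N$-vertex graph of book number at most one. The Ruzsa–Szemerédi theorem [8, 9] states that $N^2e^{-O(\sqrt{\log N})}\le\mathrm{rs}(N)=o(N^2)$.

**Corollary 3.5.** *For $0<\beta<1$, we have $\tau(\beta)-4\tau(\beta)^2\le\alpha^*(\beta)\le\tau(\beta)$. As $\beta\to0$,*
$$\alpha^*(\beta)=(1-o(1))\,\tau(\beta)=\Theta\big(\beta^3\,\mathrm{rs}(\lceil1/\beta\rceil)\big).$$
*In particular, $\beta e^{-O(\sqrt{\log(1/\beta)})}\le\alpha^*(\beta)=o(\beta)$.*

Our last theorem concerns the fraction $\gamma$.

**Theorem 3.6.** *Let $\alpha$ be at most a small absolute constant.*

1. *For every $\rho>0$, there is a graph in which no disjoint $\rho$-RTR family recovers more than a $\sqrt\alpha+O(\alpha)$ fraction of every $(\alpha,0)$-set.*
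2. *If $\beta\le\alpha$, every graph has a disjoint $\alpha^2$-RTR family that recovers a $\sqrt{\alpha-3\beta/4}-O(\alpha)$ fraction of every $(\alpha,\beta)$-set.*
3. *If $\beta\le\alpha/1000$, one can find in polynomial time a disjoint $\Omega(\alpha^9)$-RTR family that recovers a $\sqrt\alpha/32$ fraction of every $(\alpha,\beta)$-set.*

We record two facts about $\tau$. We use Goodman's inequality [11]: a graph with $s$ vertices, $ps^2/2$ edges, and $as^3/6$ triangles has $a\ge p(2p-1)$.

**Lemma 3.7.** *For $\beta\ge0$ and $\sigma>0$:*

- *(a) $\tau(\beta)\le\min\{\beta,\ \beta(1+\beta)/2\}$;*
- *(b) $\tau(\beta+\sigma)\le\tau(\beta)+7\sigma$.*

*Proof.* (a) If the book number is at most $\beta s$, summing over edges gives $a\le\beta p\le\beta$. Combined with Goodman's inequality, this gives $p\le(1+\beta)/2$.

(b) If $\sigma\ge\beta$, apply (a). Otherwise let $y=\sigma/\beta<1$. Take a large $F$ with $\mathrm{bk}(F)\le(\beta+\sigma)|F|$, and add isolated vertices until there are $\lceil(1+y)|F|\rceil$ vertices. This shows that $\tau(\beta+\sigma)\le(1+y)^3\tau(\beta)\le(1+7y)\tau(\beta)$. Now use $\tau(\beta)\le\beta$. ∎

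By (a), Theorem 3.3 applies to all $\beta\le\alpha<1$, with $\varepsilon=\alpha(1-\alpha)/2$.

## 4 The Main Ideas Behind BookSweep

Suppose an edge touches an $(\alpha,\beta)$-set $S$ and lies in noticeably more than $\beta|S|$ triangles. Then both its endpoints have many neighbors in $S$. Edges in fewer triangles carry no such information. The condition $\alpha>\tau(\beta)$ forces $S$ to contain many edges of the first kind. We know neither $\beta$ nor $|S|$, so we process edges from the largest book to the smallest.

Set $\sigma=\varepsilon/20$. A triangle is *balanced* if its three degrees are within a factor $\sigma^{-2}$ of each other. Let $b(e)$ be the number of balanced triangles on the edge $e$. For a vertex $x$, let $L(x)$ be the set of edges $uv$ such that $xuv$ is a balanced triangle and $b(uv)\ge\sigma^2d_x$. These quantities are computed once, in $G$.

The algorithm builds disjoint vertex sets called *spines*. An edge is *live* if it has been scanned and neither endpoint is in a spine.

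**Algorithm 1: BookSweep$(G,\varepsilon)$**

1. Scan the edges in nonincreasing order of $b(e)$. After each edge, repeat the following while some $x\in V$ with $d_x\ge\sigma^{-48}$ has at least $\sigma^3d_x^2$ live edges in $L(x)$.
   - From the graph formed by these edges, repeatedly delete vertices of degree less than $\sigma^3d_x$.
   - Declare the remaining vertex set $A$ a spine. Denote the remaining graph by $K_A$, and set $d_A=d_x$.
2. For each spine $A$, let $P_A$ be the set of vertices that form a balanced triangle with at least $\sigma^{22}d_A^2$ edges of $K_A$. Call these the *pages* of $A$.
3. Choose disjoint sets $Q_A\subseteq P_A$ by Lemma 5.2, and let $Q$ be their union. For each spine $A$, output $T_A=(A\setminus Q)\cup Q_A$.
4. Among the uncovered vertices of degree at most $\sigma^{-50}$, output a maximal collection of disjoint triangles.

Spines are nonempty, since Step 1 starts with at most $d_x$ vertices and each deletion removes fewer than $\sigma^3d_x$ edges. The outputs are disjoint by construction.

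### 4.1 Challenges in the analysis

A spine has many edges, but it may be bipartite. It must borrow pages to become triangle-rich, and those pages may belong to other spines. If we borrowed carelessly, the borrowed vertices could make up an entire $(\alpha,\beta)$-set, spread over many clusters.

We therefore borrow only after all spines are fixed. A flow argument then gives each spine enough pages while taking very little from any spine.

## 5 Analysis

We first show that the outputs are RTR. Throughout, $\sigma\le1/20$.

**Lemma 5.1.** *Let $A$ be a spine and $d=d_A$. Then $|A|\le d$, degrees in $A$ lie in $[\sigma^2d,\sigma^{-2}d]$, and degrees in $P_A$ lie in $[\sigma^4d,\sigma^{-4}d]$. Also $\sigma^8d/2\le|P_A|\le\sigma^{-13}d$. Each vertex is a page of at most $\sigma^{-15}$ spines.*

*Proof.* Each vertex of $A$ shares a balanced triangle with the seed $x$, and each page shares one with a vertex of $A$. This gives the first three claims.

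Let $t_w$ be the number of edges of $K_A$ forming a balanced triangle with $w$, and let $a_w$ be the number of neighbors of $w$ in $A$. The graph $K_A$ has minimum degree at least $\sigma^3d$, so it has at least $\sigma^6d^2/2$ edges. Each of them has $b(e)\ge\sigma^2d$. Hence
$$\sum_wt_w\ge\sigma^8d^3/2,\qquad \sum_w\sqrt{t_w}\le\sum_wa_w\le\sigma^{-2}d^2.$$
A non-page has $\sqrt{t_w}<\sigma^{11}d$. So non-pages contribute at most $\sigma^9d^3\le\sigma^8d^3/4$ to the first sum. Since $t_w\le d^2/2$, there are at least $\sigma^8d/2$ pages.

A page has $a_w\ge\sigma^{11}d\ge\sigma^{15}d_w$. The first inequality gives the upper bound on $|P_A|$. The second gives the last claim, because spines are disjoint. ∎

**Lemma 5.2.** *In time $n\,\mathrm{poly}(1/\sigma)$, one can find disjoint sets $Q_A\subseteq P_A$, with union $Q$, such that every spine $A$ satisfies*
$$\sigma^{48}d_A\le|Q_A|\le d_A\qquad\text{and}\qquad|A\cap Q|\le\sigma^{23}d_A.$$

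*Proof.* Let $\theta$ be the power of two in $(\sigma^{39}/2,\sigma^{39}]$. Form a network with a hub $o$, two nodes $A^+,A^-$ for each spine, and a node for each vertex. For every $A$ and $w\in P_A$, send $\theta$ units around the cycle
$$o\to A^+\to w\to B^-\to o,$$
where $B$ is the spine containing $w$. If there is no such spine, go directly from $w$ to $o$. By Lemma 5.1, the arc leaving $w$ carries at most $\sigma^{24}<1$, and the arc $B^-\to o$ carries at most $\sigma^{24}d_B$.

We round this circulation by the standard bit-by-bit method (see [12]). Suppose all values are multiples of $2^{-j}$, with $j\ge1$. By flow conservation, each node meets an even number of arcs carrying odd multiples. Split those arcs into undirected cycles, and push $2^{-j}$ around each cycle. All values become multiples of $2^{-j+1}$, no value crosses an integer, and integer values do not move. After $\log_2(1/\theta)$ passes over the $O(\sigma^{-15}n)$ arcs, every arc carries the floor or ceiling of its original value.

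Let $Q_A$ be the set of vertices receiving a unit from $A^+$. These sets are disjoint, since at most one unit leaves each vertex. Moreover,
$$\sigma^{47}d_A/4-1\le|Q_A|\le\sigma^{26}d_A+1,\qquad|A\cap Q|\le\sigma^{24}d_A+1.$$
The lemma follows from $d_A\ge\sigma^{-48}$. ∎

**Lemma 5.3.** *Every output is $\sigma^{71}$-RTR.*

*Proof.* This is immediate for the triangles of Step 4. Consider $T_A$, and let $d=d_A$.

At most $\sigma^{23}d^2$ edges of $K_A$ meet $Q$. So each $w\in Q_A$ forms a triangle with at least $\sigma^{22}d^2/2$ edges inside $A\setminus Q$. These triangles are distinct, since each has exactly one vertex in $Q$. Thus $t(T_A)\ge\sigma^{70}d^3/2$.

We have $\sigma^{48}d\le|T_A|\le2d$. So the triangle density is at least $3\sigma^{70}/8\ge\sigma^{71}$, and all degrees lie in $[\sigma^5|T_A|,\sigma^{-52}|T_A|]$. ∎

### 5.1 Recovering well separated sets

**Lemma 5.4.** *If $\alpha\ge\tau(\beta)+20\sigma$, the output $\sigma^{49}$-recovers every $(\alpha,\beta)$-set $S$. If $|S|\ge\sigma^{-49}$, it $\sigma^9$-recovers $S$.*

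*Proof.* Let $s=|S|$. Degrees in $S$ lie in $[\sigma s,s/\sigma]$, so every triangle in $S$ is balanced.

Suppose $s<\sigma^{-49}$. Then $S$ contains a triangle whose degrees are at most $\sigma^{-50}$. By Step 4, some output contains a vertex of this triangle, which suffices. So assume $s\ge\sigma^{-49}$. Every $x\in S$ then has $d_x\ge\sigma^{-48}$.

Call an edge *heavy* if $b(e)>(\beta+\sigma)s$.

*Many triangles of $S$ have a heavy edge.* The other edges of $G[S]$ form a graph of book number at most $(\beta+\sigma)s$. By Lemma 3.7(b), that graph has at most $(\tau(\beta)+7\sigma)s^3/6$ triangles. But $t(S)\ge(\alpha-3/s)s^3/6\ge(\tau(\beta)+19\sigma)s^3/6$. So at least $2\sigma s^3$ triangles of $S$ have a heavy edge.

*Many vertices of $S$ join spines early.* Consider the moment when the last heavy edge has been scanned and the loop following it has ended. Call the spines built so far *early*. For an early spine $A$, all edges of $K_A$ are heavy. Let $Z$ be the set of vertices of $S$ in early spines.

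Let $xuv$ be a triangle of $S$ that avoids $Z$, with $uv$ heavy. Then $uv$ is live. It belongs to $L(x)$, since $b(uv)>\sigma s\ge\sigma^2d_x$. Because the loop has ended, there are at most $\sum_{x\in S}\sigma^3d_x^2\le\sigma s^3$ such triangles. At most $|Z|s^2/2$ triangles of $S$ meet $Z$. Therefore $|Z|\ge2\sigma s$.

*Few early spines meet $S$.* Let $W$ be the set of vertices with more than $\sigma s$ neighbors in $S$. The degrees in $S$ sum to at most $s^2/\sigma$, so $|W|\le\sigma^{-2}s$.

Suppose an early spine $A$ contains some $u\in S$. By Lemma 5.1, $\sigma^3s\le d_A\le\sigma^{-3}s$. Let $v$ be a neighbor of $u$ in $K_A$. The vertices $u,v$ have more than $(\beta+\sigma)s$ common neighbors, and at most $\beta s$ of these are outside $S$. So $v\in W$. It follows that $|A\cap W|\ge\sigma^3d_A\ge\sigma^6s$. Since spines are disjoint, at most $\sigma^{-8}$ early spines meet $S$.

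One of these spines therefore contains at least $2\sigma^9s$ vertices of $S$. In Step 3 it loses at most $\sigma^{23}d_A\le\sigma^{20}s$ of them. ∎

### 5.2 Running time

One triangle listing gives all the values $b(e)$ and lists $L(x)$. The edges are ordered by counting sort.

For each $x$ we keep the number of live edges in $L(x)$, and we keep a list of the vertices that meet the loop condition. An edge becomes live at most once and stops being live at most once. So these updates cost $O(1)$ per edge and per triangle.

Building a spine from $x$ takes $O(d_x^2)$ time. We charge this to the at least $\sigma^6d_x^2/2$ edges of $K_A$. The graphs $K_A$ are disjoint, so the total is $O(\sigma^{-6}m)$. Steps 2 and 4 each take one pass over the triangles, and Lemma 5.2 handles Step 3.

Together with Lemmas 5.3 and 5.4, this proves Theorem 3.3. ∎

## 6 Lower bounds

When $\alpha<\tau(\beta)$, a set can be $\alpha$-RTR although no edge of the graph lies in more than $\beta|S|$ triangles. Separation then holds automatically. We glue many such sets together so that every vertex lies in about $1/\alpha$ of them, and every cluster sees a forest.

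*Proof of Theorem 3.4.* Write $\tau=\tau(\beta)$ and $r=\lfloor1/\alpha\rfloor$. The hypothesis forces $\alpha<\tau<1/4$. Hence $r>3/(4\tau)$, and $(1-3k/r)\tau>\tau-4k\tau^2\ge\alpha$. So there are arbitrarily large $s$ and $s$-vertex graphs $F$ with
$$\mathrm{bk}(F)\le\beta s,\qquad(1-3k/r)\,t(F)\ge\alpha s^3/6.\tag{1}$$

*An incidence structure of large girth.* Start from $K_{s,r}$, with the side of size $s$ labeled by $V(F)$. Repeatedly apply the following standard lift. Given a graph $B$, take the vertex set $V(B)\times\mathbb F_2^{E(B)}$, and join $(u,z)$ to $(v,z+\mathbf 1_{uv})$ for each edge $uv$.

The projection to $B$ is a bijection on each neighborhood. A cycle of the lift projects to a closed non-backtracking walk that uses each edge an even number of times. The edges of this walk contain a cycle of $B$, so the girth at least doubles.

Call the lifts of labeled vertices *points*, and the other vertices *lines*. Each point is on $r$ lines, and each line has exactly one point of each label. Stop at a graph $B$ with girth greater than $\max(2M,6)$ and with more than $ksM$ points.

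*The graph.* On the points of each line, place a copy of $F$ according to the labels. Then attach leaves to each point until its degree is exactly $rs$, which lies in $[\alpha s,s/\alpha]$. Call the result $G$.

Since $B$ has no cycles of length four or six, each edge between points lies in exactly one line, and each triangle lies within a line. So $\mathrm{bk}(G)\le\beta s$. Thus any $s$ points spanning at least $\alpha s^3/6$ triangles form an $(\alpha,\beta)$-set.

*The shattered set.* Fix a family as in the theorem. For a member $T$, the edges of $B$ at the points of $T$ form a forest, since a cycle would have length at most $2M$. Root each tree at a point, and *strike* each non-root point from its parent line. The only point of $T$ that can remain on a line is the parent of that line.

Do this for all members. The unstruck points of any line now form a shattered set, and each point has been struck from at most $k$ of its $r$ lines.

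For any fixed label, the lines are partitioned into groups of $r$ according to their point of that label. So on a uniformly random line, the point of that label is struck with probability at most $k/r$. Each triangle of $F$ therefore survives with probability at least $1-3k/r$. By (1), the unstruck points of some line span at least $\alpha s^3/6$ triangles.

Let $S$ be this set of points. While $|S|<s$, at most $ksM$ points lie in $S$ or share a member with a point of $S$, so we can add a point that does neither. The final $S$ is a shattered $(\alpha,\beta)$-set of size $s$. ∎

### 6.1 The Ruzsa–Szemerédi connection

The next lemma is a standard sampling argument.

**Lemma 6.1.** *For $0<\beta\le1/6$ and $N=\lceil1/\beta\rceil$,*
$$\frac{6\,\mathrm{rs}(N)}{N^3}\le\tau(\beta)\le\frac{64\,\mathrm{rs}(N)}{\binom N3}.$$

*Proof.* The first inequality holds because $1\le\beta N$.

For the second, let $\mathrm{bk}(F)\le\beta|F|$. Sample vertices $v_1,\dots,v_N$ independently and uniformly, and join $i,j$ if $v_iv_j\in E(F)$. A given triple is a triangle with probability $6t(F)/|F|^3$.

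Condition on the three vertices of such a triangle. Each of the other $N-3\le1/\beta$ indices is, independently, adjacent to at least two of them with probability at most $3\beta$. So the triangle shares no edge with another triangle with probability at least $(1-3\beta)^{1/\beta}\ge1/64$.

The union of the triangles with this property has book number at most one, so there are at most $\mathrm{rs}(N)$ of them. Taking expectations completes the proof. ∎

Corollary 3.5 follows from Theorem 3.3, Theorem 3.4 with $k=1$, and Lemma 6.1.

### 6.2 The limit of RTRExtractor

RTRExtractor [1, Algorithm 1] has parameters $\lambda,\lambda'\ge0$ and alternates two operations. First, it repeatedly deletes edges $uv$ lying in fewer than $\lambda(d_u+d_v)$ remaining triangles. Second, it picks a non-isolated vertex $v$ of least original degree. It outputs and removes $v$, its current neighborhood, and all vertices forming more than $\lambda'd_v^2$ triangles with that neighborhood.

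The following example is used here and in Section 7. Let $\alpha$ be small and $q=\lfloor\alpha^{-1/2}\rfloor-1$. The triangle density of $q$ disjoint $c$-cliques tends to $q^{-2}>\alpha$ as $c$ grows. So for large $c$ their union is $\alpha$-RTR, provided its degrees lie in $[c-1,2c]$.

**Proposition 6.2.** *There is a function $\beta=\alpha^{5/2-o(1)}$ such that, for all small $\alpha$, there are graphs containing two arbitrarily large $(\alpha,\beta)$-sets, one of which is shattered by RTRExtractor whatever its parameters.*

*Proof.* By Lemma 6.1 and the lower bound on $\mathrm{rs}$, some $\beta_0=\alpha^{1-o(1)}$ has $\tau(\beta_0)>\alpha$. Put $\mu=\alpha\beta_0$ and $\beta=5\mu/q$. The graph is the disjoint union of two parts.

For the first part, take a large $s$-vertex graph $F$ with $\mathrm{bk}(F)\le\beta_0s$ and $t(F)\ge\alpha s^3/6$. Attach leaves to raise its degrees to $\lfloor s/\alpha\rfloor$. Then $V(F)$ is an $(\alpha,0)$-set. If $\lambda>\mu$, the deletion threshold on edges of $F$ is at least $\lambda s/\alpha>\beta_0s$. So all edges of this part are deleted, and no output meets $V(F)$.

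For the second part, let $S$ be a union of $q$ disjoint $c$-cliques, and let $h=\lceil4\mu c\rceil+1\le c$. Join each $u\in S$ to its own new $h$-clique $C_u$. For large $c$, the set $S$ is an $(\alpha,\beta)$-set.

Suppose $\lambda\le\mu$. An edge of $C_u\cup\{u\}$ lies in $h-1\ge4\mu c$ triangles of that clique, and its degrees sum to at most $4c$. So it is not deleted while the clique is intact. The new vertices have the least degree in this part, and no outside vertex has two neighbors in $C_u\cup\{u\}$. Hence the outputs in this part are exactly the sets $C_u\cup\{u\}$, which shatter $S$. ∎

## 7 The recovered fraction

We prove the three parts of Theorem 3.6.

### 7.1 The upper bound

Take $q$ and $c$ as in Section 6.2. Let $G$ consist of more than $q(1+c^2/\rho)$ disjoint $c$-cliques. A $\rho$-RTR set has at most $c/\rho$ vertices. So in a disjoint $\rho$-RTR family, each clique shares a member with at most $c^2/\rho$ cliques.

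Greedily pick $q$ cliques, no two of which share a member. Their union is an $(\alpha,0)$-set, and each member contains at most a $1/q=\sqrt\alpha+O(\alpha)$ fraction of it. ∎

### 7.2 A family for all $\beta\le\alpha$

List all $(\alpha,\beta)$-sets as $S_1,S_2,\dots$ in nondecreasing order of size. Let $T_i$ be the part of $S_i$ not covered by earlier outputs. Output $T_i$ if $t(T_i)\ge\alpha^2\binom{|S_i|}3$. In that case $|T_i|\ge\alpha^{2/3}|S_i|$, so $T_i$ is $\alpha^2$-RTR.

Fix $S=S_j$, of size $s$ and triangle density $a\ge\alpha$. Consider only the outputs $T_i$ with $i\le j$, and let $gs$ be the size of their largest intersection with $S$.

At most $\alpha^2\binom s3$ triangles of $S$ avoid all these outputs. At most $\sum_i\binom{|S\cap T_i|}3\le g^2\binom s3$ lie inside one output. Call the other triangles of $S$ *cut*.

For a cut triangle, let $T_i$ be the first output meeting it. Its vertices outside $T_i$ were uncovered at that time, so they are outside $S_i$. We charge the triangle as follows.

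- If two of its vertices are in $T_i$, charge $1$ to the edge between them.
- If one is in $T_i$, charge $1/2$ to each of its two edges at that vertex.

In both cases, $T_i$ is the first output meeting the charged edge, and the third vertex is outside $S_i$. Since $S_i$ is well separated, each edge is charged by at most $\beta|S_i|\le\beta s$ triangles.

Only edges inside an output receive unit charges, and $S$ has at most $gs^2/2$ of these. By Goodman's inequality, $S$ has at most $(1/2+a)s^2/2$ edges in all. So the number of cut triangles is at most $\beta s^3(1/2+a+g)/4$.

If $\beta s<1$, there are no cut triangles. Otherwise $s\ge1/\alpha$, so $s^3/6=(1+O(\alpha))\binom s3$. In either case,
$$a\le\alpha^2+g^2+(1+O(\alpha))\,\tfrac32\beta\left(\tfrac12+a+g\right).$$
Using $\beta\le\alpha\le a$, we get $g^2\ge\alpha-3\beta/4-O(\alpha^2+\alpha g)$.

If $g\ge\sqrt\alpha$, we are done. Otherwise the error term is $O(\alpha^{3/2})$. Since $\alpha-3\beta/4\ge\alpha/4$, taking square roots gives $g\ge\sqrt{\alpha-3\beta/4}-O(\alpha)$. ∎

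### 7.3 A polynomial time algorithm

We combine truss-style peeling [4] with threshold rounding of a linear program, in the manner of [13].

At *scale* $s$, let $\ell=\alpha s/1000$. A nonempty graph is *$j$-solid* if each edge lies in at least $j\ell$ of its triangles and each vertex lies in at least $j\ell s$ of them. To *$j$-peel* a graph, repeatedly delete an edge or vertex that violates this condition.

Process the scales $s=n,n-1,\dots,3$. At scale $s$, take the graph induced by the uncovered vertices with $d_v\in[\alpha s,s/\alpha]$, and $20$-peel it to obtain $H$. Look for $x\in[0,1]^{V(H)}$ such that
$$\max_ux_u=1,\qquad\sum_ux_u\le s,\qquad\sum_{w:\ uvw\text{ is a triangle of }H}(x_u-x_w)_+\le\ell x_u,\tag{2}$$
where the last constraint is imposed for every ordered edge $(u,v)$ of $H$. This amounts to one linear program for each choice of a vertex $u_0$ with $x_{u_0}=1$.

If there is a solution, output the vertex set given by the next lemma, and repeat at the same scale. Otherwise move to the next scale.

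**Lemma 7.1.** *From a solution of (2), one can find in polynomial time a $2$-solid subgraph of $H$ with $O(s/\alpha^4)$ vertices.*

*Proof.* Let $t_u$ count the triangles of $H$ at $u$, so that $\deg_H(u)\le t_u/(10\ell)$. Define
$$U_z=\{u:x_u>z\},\qquad\mathrm{vol}(z)=\sum_{u\in U_z}t_u,\qquad\Phi(\theta)=\int_\theta^1\mathrm{vol}(z)\,dz.$$
Let $\mathrm{cut}(z)$ count the triangles of $H$ with vertices both inside and outside $U_z$. Each of these has two orderings $(u,v,w)$ with $u\in U_z$ and $w\notin U_z$. So (2) gives
$$\int_\theta^1\mathrm{cut}(z)\,dz\le\frac12\sum_{u\in U_\theta}\deg_H(u)\,\ell x_u\le\frac1{20}\sum_{u\in U_\theta}t_ux_u=\frac{\Phi(\theta)+\theta\,\mathrm{vol}(\theta)}{20}.\tag{3}$$

An edge at $u_0$ lies in at least $20\ell$ triangles, and at most $2\ell$ of their third vertices have $x_w\le1/2$. So $|U_{1/2}|\ge18\ell$, and $\Phi(1/4)\ge\ell^2s$. On the other hand, $\Phi(0)=\sum_ut_ux_u\le s^3/\alpha^2$.

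Let $\theta\in[0,1]$ maximize $\theta\Phi(\theta)$. The two bounds show that $\Phi(\theta)>0$ and $\theta=\Omega(\alpha^4)$. The left derivative at the maximum is nonnegative and $\mathrm{vol}$ is nonincreasing, so $\theta\,\mathrm{vol}(\theta)\le\Phi(\theta)$. By (3), some $z\ge\theta$ has $U_z\neq\emptyset$ and $\mathrm{cut}(z)\le\mathrm{vol}(z)/10$. Also $|U_z|\le s/\theta=O(s/\alpha^4)$. We find such a set by trying all level sets.

The graph $H[U_z]$ has at least $(\mathrm{vol}(z)-2\,\mathrm{cut}(z))/3\ge4\,\mathrm{vol}(z)/15$ triangles. It has at most $\mathrm{vol}(z)/(20\ell)$ edges and at most $\mathrm{vol}(z)/(20\ell s)$ vertices. So $2$-peeling destroys at most $\mathrm{vol}(z)/5$ triangles, and leaves a nonempty graph. ∎

Each vertex of an output lies in at least $2\ell s$ triangles of that output. So the output has between $2\sqrt{\ell s}$ and $O(s/\alpha^4)$ vertices, and it is $\Omega(\alpha^9)$-RTR. There are at most $n$ outputs and $n$ scales, so the running time is polynomial.

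Now let $S$ be an $(\alpha,\beta)$-set of size $s$. Suppose no output meets $S$ when scale $s$ ends. The last $20$-peeling destroys at most
$$20\ell\binom s2+20\ell s^2\le0.03\,\alpha s^3<\alpha s^3/27\le t(S)$$
triangles of $S$. So $S\cap V(H)$ is nonempty. Since $\beta s\le\ell$, its indicator vector satisfies (2). This contradicts the end of the scale.

Hence some $u\in S$ lies in an output of scale $s'\ge s$. Put $\ell'=\alpha s'/1000$, and let $\Lambda$ be the graph induced on the neighbors of $u$ in the corresponding $2$-solid graph. It has minimum degree at least $2\ell'$. It has at least $2\ell's'$ edges, and so at least $2\sqrt{\ell's'}$ vertices.

By separation, each vertex of $\Lambda$ has at most $\beta s\le\ell'$ neighbors in $\Lambda\setminus S$. So each vertex of $\Lambda\setminus S$ sends at least $\ell'$ edges to $\Lambda\cap S$, and each vertex of $\Lambda\cap S$ receives at most $\ell'$ of these edges. It follows that
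$$|\Lambda\cap S|\ge|\Lambda|/2\ge\sqrt{\ell's'}\ge s\sqrt\alpha/32.$$
This completes the proof of Theorem 3.6. ∎

## 8 Conclusion and Future Directions

Up to the additive gap $4\tau(\beta)^2$, well separated sets can be recovered exactly when their triangle density forces books larger than the separation bound. Three questions remain open.

- *The fraction near the threshold.* Is the best fraction still of order $\sqrt\alpha$ when $\tau(\beta)\ll\alpha\ll\beta$? Theorem 3.3 gives only a much smaller power of $\alpha$ there.
- *Speed.* Can a fraction $\Omega(\sqrt\alpha)$ be recovered in triangle listing time for all $\beta\le\alpha$?
- *Practice.* Does processing the largest books first improve the clusters found in real networks?

## References

[1] S. Basu, D. Paul-Pena, K. Qian, C. Seshadhri, E. W. Huang, K. Subbian. Covering a graph with dense subgraph families, via triangle-rich sets. arXiv:2407.16850, 2024.

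[2] R. Gupta, T. Roughgarden, C. Seshadhri. Decompositions of triangle-dense graphs. ITCS 2014. arXiv:1309.7440.

[3] S. Basu, C. Seshadhri. Finding many overlapping dense subgraphs using triadic cohorts. arXiv:2609.04890, 2026.

[4] J. Cohen. Trusses: cohesive subgraphs for social network analysis. Technical report, National Security Agency, 2008.

[5] A. Benson, D. Gleich, J. Leskovec. Higher-order organization of complex networks. *Science* 353, 2016.

[6] J. Fox, P.-S. Loh. On a problem of Erdős and Rothschild on edges in triangles. arXiv:1106.0290, 2011.

[7] D. Conlon, J. Fox, B. Sudakov. Books versus triangles at the extremal density. arXiv:1905.05312, 2019.

[8] I. Z. Ruzsa, E. Szemerédi. Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai* 18, 1978.

[9] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA* 32, 1946.

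[10] N. Alon, C. Shikhelman. Many $T$ copies in $H$-free graphs. arXiv:1409.4192, 2014.

[11] A. W. Goodman. On sets of acquaintances and strangers at any party. *Amer. Math. Monthly* 66, 1959.

[12] E. Cohen. Approximate max-flow on small depth networks. *SIAM J. Comput.* 24, 1995.

[13] M. Charikar. Greedy approximation algorithms for finding dense components in a graph. APPROX 2000.
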